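# A SHORT PROOF OF THE PONTRYAGIN PRINCIPLE FOR MINIMAX CONTROL OF AN ELLIPTIC BILATERAL PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Q. Chen's Pontryagin principle for a semilinear elliptic variational inequality with two obstacles, a Polish control domain and a sup norm cost. The proof compares the optimal state directly with perturbed states through one linear duality estimate. It needs no penalised state equation, no smoothing of the cost and no variational principle. We keep Chen's standing assumptions but drop the additional uniform continuity assumption on the cost. We also obtain complementarity relations for the multipliers.

## 1. Introduction

We study the control system

$$
\begin{cases}
\varphi\le y\le\psi &\text{in }\Omega,\\
(Ay-f(x,y,u))(y-\varphi)\le0&\text{in }\Omega,\\
(Ay-f(x,y,u))(y-\psi)\le0&\text{in }\Omega,\\
y=0&\text{on }\partial\Omega,
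\end{cases}\tag{1.1}
$$

with a second-order elliptic operator $A$ and the cost

$$
J(u)=\operatorname*{ess\,sup}_{x\in\Omega}L(x,y(x),u(x)).\tag{1.2}
$$

For instance, $y$ may describe a loaded membrane lying between the obstacles $\varphi$ and $\psi$. With $L=|y-y_d(x)|^2$, the cost measures its worst deviation from a target $y_d$.

Pontryagin principles for sup norm costs were obtained by Barron [2] for ordinary differential equations and by Yong [15] for semilinear elliptic equations. For variational inequalities with integral costs, see Bonnans and Tiba [4] and Bergounioux and Zidani [3]. The papers [3, 4, 15] rest on Ekeland's variational principle.

The result we reprove is due to Chen [7, Theorem 5.1], whose proof is the only one we know. It penalises the obstacles and replaces (1.2) by an $L^r$ norm. It then proves convergence of the approximate states and of the optimal values, the latter under a uniform continuity assumption on $L$, called (H₆) there. Finally it applies Ekeland's principle and a first-order expansion of the approximate state, and passes to the limit.

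We use no approximate control problem. By monotonicity, the difference of two states of (1.1) solves a *linear* equation with a nonnegative potential, up to an error that is arbitrarily small when tested against the adjoint solution (Proposition 2.3). Averaging over the set where the perturbed function $L$ nearly reaches the optimal value then gives a multiplier for each direction of variation. A separation argument gives one multiplier for all directions. Apart from textbook analysis, we use only Stampacchia's linear estimate (2.2).

The statement in [7] puts no restriction on one of its multipliers, and so can also be satisfied in a degenerate way (Remark 1). Our proof does not rely on this. It yields all the conclusions of [7, Theorem 5.1] together with a bound on that multiplier away from the obstacles.

Several ingredients are classical. Increment formulas in control theory go back to Rozonoer [13]. Diffuse spike variations are treated by Li and Yong [9]. Assembling multipliers by the finite intersection property is a device of Dubovitskii and Milyutin (see [8]). Complementarity relations for obstacle problems appear in [10, 11]. Linear equations with nonnegative measure potentials describe generalised derivatives of the obstacle problem in [1, 12]. Our contribution is the explicit potential (2.5), which handles finite differences without capacity theory, and its use for the cost (1.2).

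The following are the standing assumptions of [7].

**(H₁)** $\Omega\subset\mathbb R^n$ is a bounded $C^{1,1}$ domain and $U$ is a Polish space. The set of controls $\mathscr U$ consists of all measurable maps $\Omega\to U$.

**(H₂)** $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$, where the matrix $(a_{ij})$ is symmetric and uniformly positive definite, with entries in $C^1(\overline\Omega)$.

**(H₃)** $f:\Omega\times\mathbb R\times U\to\mathbb R$ is measurable in $x$ and $C^1$ in $y$, and $f,f_y$ are continuous in $(y,u)$. For some constant $K$, we have $-K\le f_y\le0$ and $|f(x,0,u)|\le K$.

**(H₄)** $L:\Omega\times\mathbb R\times U\to\mathbb R$ is measurable in $x$ and $C^1$ in $y$, and $L,L_y$ are continuous in $(y,u)$. Both are bounded on $\Omega\times[-R,R]\times U$ for each $R>0$.

The obstacles lie in $W^{2,p}(\Omega)$ for all $2\le p<\infty$, with $\varphi\le\psi$ in $\Omega$ and $\varphi\le0\le\psi$ on $\partial\Omega$. These assumptions hold throughout. We write $m$ for Lebesgue measure and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Unmarked integrals are over $\Omega$, and relations between functions hold almost everywhere. Put

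$$
a(y,z)=\sum_{i,j}\int a_{ij}D_iy\,D_jz,\qquad \mathbf K=\{v\in H_0^1(\Omega)\mid\varphi\le v\le\psi\}.
$$

**DEFINITION 1.1.** A pair $(y,u)\in\mathbf K\times\mathscr U$ is *feasible*, written $(y,u)\in\mathscr A$, if it satisfies the weak form of (1.1):

$$
a(y,v-y)\ge\int f(x,y,u)(v-y)\qquad\forall v\in\mathbf K.\tag{1.3}
$$

Each control has exactly one state $y$. Indeed, (1.3) characterises the minimiser of the continuous, coercive and strictly convex functional $\frac12a(y,y)-\int\!\int_0^{y}f(x,\tau,u)\,d\tau\,dx$ on the nonempty closed convex set $\mathbf K$. All states take values in $[-R,R]$, where $R=\|\varphi\|_\infty+\|\psi\|_\infty$. We fix a bound $M$ for $|L_y|$ on $\Omega\times[-R,R]\times U$.

**PROBLEM (M).** Minimise $J$ over $\mathscr U$.

We write $\bar J=\inf_{\mathscr U}J$ and call $(\bar y,\bar u)\in\mathscr A$ *optimal* if $J(\bar u)=\bar J$. Existence of optimal pairs is a separate question, treated in [7, Section 3].

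## 2. State equation

### 2.1. The reaction of the obstacles

We need only the following classical regularity property of states (compare [5]), and we include a proof.

**LEMMA 2.1.** *If $(y,u)\in\mathscr A$, then the reaction $\xi=f(\cdot,y,u)-Ay$ belongs to $L^2(\Omega)$, and*

$$
y=\psi\ \text{ on }\{\xi>0\},\qquad y=\varphi\ \text{ on }\{\xi<0\}.\tag{2.1}
$$

**PROOF.** Let $F=f(\cdot,y,u)$ and $k=|A\varphi-F|+|A\psi-F|\in L^2(\Omega)$. By (1.3), $y$ minimises $I(v)=\frac12a(v,v)-\int Fv$ on $\mathbf K$.

For $v\in H_0^1(\Omega)$, the functions $\alpha=(v-\psi)^+$ and $\beta=(\varphi-v)^+$ lie in $H_0^1(\Omega)$ and are at most $|v-y|$. The truncation $\tilde v=v-\alpha+\beta\in\mathbf K$ equals $\psi$ where $\alpha>0$ and $\varphi$ where $\beta>0$. Convexity of $I$ therefore gives

$$
I(v)\ge I(\tilde v)+\int(A\psi-F)\alpha-\int(A\varphi-F)\beta\ge I(y)-\int k|v-y|.
$$

Taking $v=y\pm t\zeta$ and letting $t\downarrow0$, we get $|a(y,\zeta)-\int F\zeta|\le\int k|\zeta|$ for all $\zeta\in H_0^1(\Omega)$. Hence $\xi\in L^2(\Omega)$.

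Now (1.3) reads $\int\xi(v-y)\le0$. Choose $v=y+\zeta(\varphi-y)$ and $v=y+\zeta(\psi-y)$, with arbitrary $\zeta\in C_c^\infty(\Omega)$, $0\le\zeta\le1$. This yields $\xi(\varphi-y)\le0$ and $\xi(\psi-y)\le0$, which is (2.1). ∎

### 2.2. A linear estimate

From now on $q$ denotes an exponent in $(1,n/(n-1))$, where $n/(n-1)=\infty$ if $n=1$. Stampacchia's estimate ([14]; see also [6]) states that if $z\in H_0^1(\Omega)$ and the distribution $Az$ lies in $L^1(\Omega)$, then $z\in W_0^{1,q}(\Omega)$ and

$$
\|z\|_{W^{1,q}}\le C_q\|Az\|_1,\tag{2.2}
$$

with $C_q$ depending only on $q$, $A$ and $\Omega$. The next lemma is a standard consequence (compare [6]). Its bounds do not depend on the potential $b$.

**LEMMA 2.2.** *Let $0\le b\in L^2(\Omega)$ and $h\in L^\infty(\Omega)$. There is $z\in H_0^1(\Omega)$ such that*

$$
a(z,\zeta)+\int bz\zeta=\int h\zeta\qquad\forall\zeta\in H_0^1(\Omega)\cap L^\infty(\Omega),\tag{2.3}
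$$

$$
\|bz\|_1\le\|h\|_1,\qquad\|z\|_{W^{1,q}}\le2C_q\|h\|_1\quad\text{for all }q.\tag{2.4}
$$

**PROOF.** The left side of (2.3) is an inner product that makes $\{z\in H_0^1(\Omega)\mid\int bz^2<\infty\}$ a Hilbert space, so the Riesz theorem provides $z$. For $\zeta=z/\sqrt{z^2+\delta}$ we have $a(z,\zeta)\ge0$ and $|\zeta|\le1$. Letting $\delta\downarrow0$ in (2.3) gives $\|bz\|_1\le\|h\|_1$. Thus $\|Az\|_1\le2\|h\|_1$, and (2.2) applies. ∎

### 2.3. Dependence of the state on the control

Fix $(\bar y,\bar u)\in\mathscr A$, with reaction $\bar\xi$. For $u\in\mathscr U$ put

$$
g_u=f(\cdot,\bar y,u)-f(\cdot,\bar y,\bar u).
$$

Then $|g_u|\le2K(1+R)$, and $g_u=0$ where $u=\bar u$. The following estimate is the key to the proof.

**PROPOSITION 2.3.** *Let $(y,u)\in\mathscr A$ have reaction $\xi$, let $w=y-\bar y$, and let $\varepsilon>0$. Define*

$$
c=-\int_0^1f_y(\cdot,\bar y+\tau w,u)\,d\tau,\qquad\nu=\frac{|\xi|+|\bar\xi|}{|w|+\varepsilon}.\tag{2.5}
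$$

*For $h\in L^\infty(\Omega)$, let $z$ be given by Lemma 2.2 with $b=c+\nu$. Then*

$$
\Big|\int hw-\int zg_u\Big|\le\varepsilon\|h\|_1.\tag{2.6}
$$

**PROOF.** Note that $0\le c\le K$ and $0\le\nu\in L^2(\Omega)$. Subtracting the two state equations gives $Aw+cw=g_u-(\xi-\bar\xi)$.

Where $w>0$, we have $y>\varphi$ and $\bar y<\psi$. So $\xi\ge0\ge\bar\xi$ by (2.1), and $\xi-\bar\xi=\nu(w+\varepsilon)$. Where $w<0$, we have likewise $\xi-\bar\xi=\nu(w-\varepsilon)$. Where $w=0$, we have $|\xi-\bar\xi|\le\varepsilon\nu$. In all three cases,

$$
|Aw+bw-g_u|\le\varepsilon\nu.
$$

Taking $\zeta=w$ in (2.3) gives $\int hw=\int z(Aw+bw)$. The left side of (2.6) is thus at most $\varepsilon\int\nu|z|$, which is at most $\varepsilon\|h\|_1$ by (2.4). ∎

**COROLLARY 2.4.** *There is a constant $C$ such that, for all $(y,u)\in\mathscr A$,*

$$
\|y-\bar y\|_\infty\le C\,m(\{u\ne\bar u\})^{1/(n+1)}.
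$$

**PROOF.** Take $q=(n+1)/n$. By (2.4), (2.6) and Hölder's inequality, $|\int hw|\le(2C_q\|g_u\|_{n+1}+\varepsilon)\|h\|_1$. Since $h$ and $\varepsilon$ are arbitrary, $\|w\|_\infty\le2C_q\|g_u\|_{n+1}$. ∎

## 3. Spike variations

We perturb $\bar u$ on thin parallel strips.

**LEMMA 3.1.** *Let $Z\subset L^1(\Omega)$ be compact, let $v_1,\dots,v_N\in\mathscr U$, and let $g=\sum_it_ig_{v_i}$ with $t_i\ge0$ and $\sum_it_i=1$. For each $\rho\in(0,1)$ there is $u_\rho\in\mathscr U$ such that $u_\rho(x)\in\{\bar u(x),v_1(x),\dots,v_N(x)\}$ and*

$$
m(\{u_\rho\ne\bar u\})\le2\rho\,m(\Omega),\qquad\Big|\int z(g_{u_\rho}-\rho g)\Big|\le\rho^2\quad\forall z\in Z.\tag{3.1}
$$

**PROOF.** Choose disjoint intervals $I_i\subset[0,1)$ of lengths $\rho t_i$. Let $E_i^k$ be the set of $x\in\Omega$ for which the fractional part of $kx_1$ lies in $I_i$. Let $u^k=v_i$ on $E_i^k$ and $u^k=\bar u$ elsewhere.

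By the Riemann–Lebesgue lemma for periodic functions, $\chi_{E_i^k}\to\rho t_i$ weakly star in $L^\infty(\Omega)$ as $k\to\infty$. Hence $\sum_im(E_i^k)\to\rho\,m(\Omega)$, and $g_{u^k}=\sum_i\chi_{E_i^k}g_{v_i}\to\rho g$ weakly star. A bounded, weakly star convergent sequence converges uniformly on compact subsets of $L^1(\Omega)$. So we may take $u_\rho=u^k$ with $k$ large. ∎

## 4. Necessary conditions

Let $(\bar y,\bar u)$ now be optimal. Write $\bar L,\bar L_y,\bar f_y$ for $L,L_y,f_y$ evaluated at $(x,\bar y(x),\bar u(x))$, and put

$$
\Omega_0=\{\bar L<\bar J\},\qquad U_0(x)=\{u\in U\mid L(x,\bar y(x),u)<\bar J\},
$$

$$
\Omega_s=\{\bar L\le\bar J-s\},\qquad D_s=\{\varphi+s\le\bar y\le\psi-s\}\qquad(s>0).
$$

We also set

$$
\theta(\delta)=\operatorname*{ess\,sup}_{x\in\Omega}\,\sup_{|\tau|\le\delta}|L_y(x,\bar y(x)+\tau,\bar u(x))-\bar L_y(x)|,\qquad\theta_0=\lim_{\delta\downarrow0}\theta(\delta).
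$$

The number $\theta_0$ is finite by (H₄). It vanishes if $L_y$ is continuous in $y$ uniformly in $(x,u)$, as in the membrane example. For $\lambda\in L^\infty(\Omega)^*$ we write $\lambda(E)=\langle\lambda,\chi_E\rangle$.

**THEOREM 4.1.** *Assume* (H₁)–(H₄), *and let $(\bar y,\bar u)$ be optimal for Problem* (M). *There are $\bar\lambda,\bar\mu\in L^\infty(\Omega)^*$ and a function $\bar z$, lying in $W_0^{1,q}(\Omega)$ for every $q\in(1,n/(n-1))$, such that*

$$
A\bar z-\bar f_y\bar z=\bar\lambda\bar L_y+\bar\mu\quad\text{in }\Omega,\tag{4.1}
$$

$$
\bar z(x)f(x,\bar y(x),\bar u(x))=\min_{u\in U_0(x)}\bar z(x)f(x,\bar y(x),u)\quad\text{a.e. }x\in\Omega_0,\tag{4.2}
$$

$$
\bar\lambda\ge0,\qquad\bar\lambda(\Omega)=1,\qquad\bar\lambda(\Omega_s)=0\quad\forall s>0.\tag{4.3}
$$

*In addition,*

$$
\bar z\,(A\bar y-f(\cdot,\bar y,\bar u))=0\quad\text{a.e. in }\Omega,\tag{4.4}
$$

$$
|\bar\mu(E)|\le\theta_0\bar\lambda(E)\quad\text{for all }s>0\text{ and all measurable }E\subset D_s.\tag{4.5}
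$$

Equation (4.1) holds in the sense of distributions:

$$
\int\bar z\,(A\zeta-\bar f_y\zeta)=\langle\bar\lambda,\bar L_y\zeta\rangle+\langle\bar\mu,\zeta\rangle\qquad\forall\zeta\in C_c^\infty(\Omega).
$$

Conclusions (4.1)–(4.3) contain [7, Theorem 5.1]. That theorem asserts (4.1), (4.2) and two properties of $\bar\lambda$. The first is a lower bound for $\bar\lambda(\Omega)$ by a constant in $(0,1)$. The second is that, for $0<\sigma<m(\Omega_0)$, some $S_\sigma\subset\Omega_0$ has $m(S_\sigma)\ge\sigma$ and $\bar\lambda(S_\sigma)=0$. Since $\Omega_s$ increases to $\Omega_0$ as $s\downarrow0$, we can take $S_\sigma=\Omega_s$ with $s$ small.

For the proof, let

$$
Z=\{z\mid z\in W_0^{1,q}(\Omega)\text{ and }\|z\|_{W^{1,q}}\le2C_qM\text{ for all }q\}.
$$

This set is convex, and it is compact in $L^1(\Omega)$ by Rellich's theorem and reflexivity. Let $\mathscr M$ be the set of triples $(z,\lambda,\mu)$ with $z\in Z$ and $\|\mu\|\le3M$ that satisfy (4.1) and (4.3)–(4.5). Each of these conditions is convex and closed for the $L^1$ topology in $z$ and the weak star topology in $(\lambda,\mu)$. Also $\|\lambda\|=1$ by (4.3). By Alaoglu's theorem, $\mathscr M$ is convex and compact.

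Let $\mathscr V$ be the set of controls $v$ for which there is $s>0$ with

$$
L(x,\bar y(x),v(x))\le\bar J-s\quad\text{whenever }v(x)\ne\bar u(x).\tag{4.6}
$$

We first treat one direction of variation.

**LEMMA 4.2.** *Let $g$ be a convex combination of $g_{v_1},\dots,g_{v_N}$, where $v_i\in\mathscr V$. Then $\int zg\ge0$ for some $(z,\lambda,\mu)\in\mathscr M$.*

**PROOF.** For $\rho=1/2,1/3,\dots$, take $u_\rho$ from Lemma 3.1 and let $y_\rho=\bar y+w_\rho$ be its state. By Corollary 2.4, $\delta_\rho=\|w_\rho\|_\infty\to0$. Since $J(u_\rho)\ge\bar J$, the set

$$
G_\rho=\{L(\cdot,y_\rho,u_\rho)>\bar J-\rho^2\}
$$

has positive measure. Moreover,

$$
L(\cdot,\bar y,u_\rho)>\bar J-\rho^2-M\delta_\rho\quad\text{on }G_\rho.\tag{4.7}
$$

For small $\rho$, (4.6) and (4.7) force $u_\rho=\bar u$ on $G_\rho$. Put

$$
\lambda_\rho=\frac{\chi_{G_\rho}}{m(G_\rho)},\qquad\ell_\rho=\int_0^1L_y(\cdot,\bar y+\tau w_\rho,\bar u)\,d\tau,\qquad h_\rho=\lambda_\rho\ell_\rho.
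$$

Optimality gives $\bar L\le\bar J$, so $\ell_\rho w_\rho=L(\cdot,y_\rho,\bar u)-\bar L\ge-\rho^2$ on $G_\rho$. Thus $\int h_\rho w_\rho\ge-\rho^2$, while $\|h_\rho\|_1\le M$.

Apply Proposition 2.3 with $u=u_\rho$, $h=h_\rho$ and $\varepsilon=\rho^2$, and call the resulting functions $c_\rho,\nu_\rho,z_\rho$. By (2.4), $z_\rho\in Z$ and $\|\nu_\rho z_\rho\|_1\le M$. By (3.1) and (2.6),

$$
\rho\int z_\rho g\ \ge\ \int z_\rho g_{u_\rho}-\rho^2\ \ge\ \int h_\rho w_\rho-(M+1)\rho^2\ \ge\ -(M+2)\rho^2.\tag{4.8}
$$

The equation for $z_\rho$ can be written as

$$
Az_\rho+c_\rho z_\rho=\lambda_\rho\bar L_y+\mu_\rho,\qquad\mu_\rho=\lambda_\rho(\ell_\rho-\bar L_y)-\nu_\rho z_\rho,\tag{4.9}
$$

and $\|\mu_\rho\|_1\le3M$.

Pass to a subsequence along which $z_\rho\to z\in Z$ in $L^1(\Omega)$ and almost everywhere. Let $(\lambda,\mu)$ be a weak star cluster point of $(\lambda_\rho,\mu_\rho)$ along this subsequence. Then $\int zg\ge0$ by (4.8), and $\|\mu\|\le3M$. We check the four remaining conditions that define $\mathscr M$.

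*Condition* (4.1). We have $0\le c_\rho\le K$. Also $c_\rho\to-\bar f_y$ in measure, because $\delta_\rho\to0$ and $m(\{u_\rho\ne\bar u\})\to0$. Hence $c_\rho z_\rho\to-\bar f_yz$ in $L^1(\Omega)$, and we may pass to the limit in (4.9).

*Condition* (4.3). Each $\lambda_\rho$ is a probability density. For fixed $s>0$ and small $\rho$, it vanishes on $\Omega_s$ by (4.7), since $u_\rho=\bar u$ on $G_\rho$.

*Condition* (4.4). By (2.5), $\int|\bar\xi z_\rho|\le(\delta_\rho+\rho^2)\|\nu_\rho z_\rho\|_1\to0$. Fatou's lemma gives $\bar\xi z=0$.

*Condition* (4.5). Fix $0<\delta<s$. Once $\delta_\rho\le\delta$, neither $\bar y$ nor $y_\rho$ touches an obstacle on $D_s$. On this set $\nu_\rho=0$ by (2.1), so $|\mu_\rho|\le\theta(\delta)\lambda_\rho$. Hence $|\mu(E)|\le\theta(\delta)\lambda(E)$ for measurable $E\subset D_s$, and we let $\delta\downarrow0$. ∎

**PROOF OF THEOREM 4.1.** For $v_1,\dots,v_N\in\mathscr V$, consider the nonempty compact convex set

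$$
Q=\Big\{\Big(\int zg_{v_1},\dots,\int zg_{v_N}\Big)\ \Big|\ (z,\lambda,\mu)\in\mathscr M\Big\}\subset\mathbb R^N.
$$

If $Q$ missed $[0,\infty)^N$, strict separation would give $t_i\ge0$ with $\sum_it_i=1$ such that $\sum_it_i\int zg_{v_i}<0$ throughout $\mathscr M$. This contradicts Lemma 4.2. So the closed subsets $\{\int zg_v\ge0\}$ of $\mathscr M$, indexed by $v\in\mathscr V$, have the finite intersection property. By compactness, some $(\bar z,\bar\lambda,\bar\mu)\in\mathscr M$ satisfies

$$
\int\bar zg_v\ge0\qquad\forall v\in\mathscr V.\tag{4.10}
$$

It remains to deduce (4.2). Let $U'$ be a countable dense subset of $U$. For $e\in U'$, regarded as a constant control, and rational $s>0$, put

$$
E_{e,s}=\{x\mid L(x,\bar y(x),e)\le\bar J-s,\ \ \bar z(x)g_e(x)<0\}.
$$

The control equal to $e$ on $E_{e,s}$ and to $\bar u$ elsewhere belongs to $\mathscr V$, so (4.10) gives $m(E_{e,s})=0$. For $x$ outside these countably many null sets,

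$$
\bar z(x)f(x,\bar y(x),e)\ge\bar z(x)f(x,\bar y(x),\bar u(x))\qquad\forall e\in U'\cap U_0(x).
$$

The set $U_0(x)$ is open, so by continuity this inequality holds for all $e\in U_0(x)$. Finally, $\bar u(x)\in U_0(x)$ when $x\in\Omega_0$. This proves (4.2). ∎

**REMARK 1.** Some restriction on $\bar\mu$ is needed if the theorem is to test optimality. Indeed, (4.1)–(4.3) alone, and hence the conclusions as printed in [7], can be met as follows. Take a weak star cluster point $\bar\lambda$ of the normalised characteristic functions of $\{\bar L>\bar J-1/k\}$, and set $\bar z=0$ and $\bar\mu=-\bar\lambda\bar L_y$. With $J(\bar u)$ in place of $\bar J$, this works for every feasible pair.

With (4.5) that is no longer so. Take

$$
\Omega=(-1,1),\quad Ay=-y'',\quad U=[-1,1],\quad f=u,\quad\varphi=-1,\quad\psi=1.\tag{4.11}
$$

All states satisfy $|y|\le1/2$, so $D_{1/2}=\Omega$. Let $L=y$, and test the nonoptimal control $\bar u=1$, whose state is $(1-x^2)/2$, again with $J(\bar u)$ in place of $\bar J$. Then (4.5) gives $\bar\mu=0$, and by (4.3) $\bar\lambda$ acts on $C(\overline\Omega)$ as the Dirac mass at $0$. Hence $\bar z=(1-|x|)/2>0$, and (4.2) rejects $\bar u$.

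**REMARK 2.** If $\theta_0=0$, then (4.5) says that $\bar\mu$ vanishes wherever $\bar y$ keeps a fixed distance from the obstacles. In general $\theta_0$ cannot be replaced by $0$, even for Lipschitz $L$. In (4.11), take

$$
L=x\arctan(y/x)-2|x|\quad(x\ne0),\qquad L=0\quad(x=0).
$$

Then (H₄) holds and $J\equiv0$, so $\bar u=\bar y=0$ is optimal. Here $\bar L=-2|x|$, $\bar L_y=1$ and $\theta_0=1$. Condition (4.2) forces $\bar z=0$. By (4.1) and (4.3), $\langle\bar\mu,\zeta\rangle=-\zeta(0)$ for all test functions $\zeta$, although no state touches an obstacle.

## References

[1] A. Alphonse and G. Wachsmuth, "Subdifferentials and penalty approximations of the obstacle problem", arXiv:2412.13029.

[2] E. N. Barron, "The Pontryagin maximum principle for minimax problems of optimal control", *Nonlinear Anal.* **15** (1990) 1155–1165.

[3] M. Bergounioux and H. Zidani, "Pontryagin maximum principle for optimal control of variational inequalities", *SIAM J. Control Optim.* **37** (1999) 1273–1290.

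[4] J. F. Bonnans and D. Tiba, "Pontryagin's principle in the control of semilinear elliptic variational inequalities", *Appl. Math. Optim.* **23** (1991) 299–312.

[5] H. Brezis and G. Stampacchia, "Sur la régularité de la solution d'inéquations elliptiques", *Bull. Soc. Math. France* **96** (1968) 153–180.

[6] H. Brezis and W. A. Strauss, "Semi-linear second-order elliptic equations in $L^1$", *J. Math. Soc. Japan* **25** (1973) 565–590.

[7] Q. Chen, "Minimax control of an elliptic variational bilateral problem", *ANZIAM J.* **44** (2003) 539–559.

[8] A. V. Dmitruk and N. P. Osmolovskii, "On the proof of Pontryagin's maximum principle by means of needle variations", arXiv:1412.2363.

[9] X. Li and J. Yong, *Optimal control theory for infinite dimensional systems* (Birkhäuser, Boston, 1995).

[10] F. Mignot, "Contrôle dans les inéquations variationelles elliptiques", *J. Funct. Anal.* **22** (1976) 130–185.

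[11] F. Mignot and J.-P. Puel, "Optimal control in some variational inequalities", *SIAM J. Control Optim.* **22** (1984) 466–476.

[12] A.-T. Rauls and G. Wachsmuth, "Generalized derivatives for the solution operator of the obstacle problem", arXiv:1806.05052.

[13] L. I. Rozonoer, "L. S. Pontryagin's maximum principle in the theory of optimum systems, I", *Automat. Remote Control* **20** (1959) 1288–1302.

[14] G. Stampacchia, "Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus", *Ann. Inst. Fourier (Grenoble)* **15** (1965) 189–258.

[15] J. Yong, "Necessary conditions for minimax control problems of second order elliptic partial differential equations", *Kodai Math. J.* **16** (1993) 469–486.
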